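# Drifting Lags Can Hide Granger Causality in Partially Observed Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Miao and Li showed that constant time lags in a Hawkes process are identifiable, and they reported lags that change over time in real data. We determine, up to a polylogarithmic factor, how fast lags may change before the causal edge itself becomes undetectable. Our model has exponential kernels, one outcome, and two independent Poisson causes, of which only one is observed. Both lags are unknown deterministic functions with slope at most $v$. We test whether the observed cause has no effect or triggers at least $a$ outcome events on average.

If $v\le ca^2$, a scan test detects the edge from a record whose length is logarithmic in the lag range $D$. If $a$ is small and $v\ge Ca^2\log^3(1/a)$, then in the worst case no test beats a coin toss on records of length $D/v$, as $D\to\infty$. If the lags are not bounded, *even an infinite record is useless*.

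## 1 Introduction

The time between a cause and its effect rarely stays fixed. Incubation periods change with the circulating variant, and populations respond to a policy faster in some months than in others. Yang, Miao and Li [1] added a lag to each edge of a multivariate Hawkes process and proved that constant lags are identifiable. They then split a year of Covid policy data into five periods and found different lags in different periods. This raises the question of how much drift the model can tolerate.

One might expect a long enough record to overcome any slow drift. The lag traces a Lipschitz curve in the plane of cause times and effect times. For a path hidden in a planar field of independent Gaussian noise, every fixed signal strength is eventually detected, even when the starting point is unknown [5, 6].

This expectation fails for Hawkes processes once the outcome has a second, unobserved cause whose lag also drifts. The second cause is *not a confounder*, since it is independent of the first. With constant lags it is harmless. With drifting lags, a cause of fixed strength can be almost independent of its effect over all time.

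We make two contributions in this partially observed model. (*i*) We construct lags of slope $O(a^2\log^3(1/a))$ that hide an edge of small fixed strength $a$ from every test, for every record length. (*ii*) We show that slope $ca^2$ cannot do this, so the critical drift speed is $a^{2+o(1)}$. Related work is discussed in Appendix A.

## 2 Preliminaries

**Hawkes processes.** In a linear Hawkes process, one event type Granger-causes another exactly when the corresponding triggering kernel is nonzero [2]. With kernel $ae^{-t}$, an event has a Poisson($a$) number of children [3]. They occur at independent Exp(1) times after the event's *onset*, which is its time plus its lag.

**Poisson calculus.** We use the following facts [4, Chapters 4, 12, 18]. Let $N$ be a Poisson process with intensity measure $\sigma$, and let $\mathbf I_n$ be its $n$-fold Wiener–Itô integral. For $f,f'\in L^2(\sigma^n)$ and integrable $w$ with values in $[-1,0]$,

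$$
\mathbb E\,\mathbf I_n(f)\mathbf I_n(f')=n!\langle \mathrm{Sym}f,\mathrm{Sym}f'\rangle,\qquad
\mathbb E\Big[\mathbf I_n(f)\prod_{z\in N}(1+w(z))\Big]=e^{\int w\,d\sigma}\langle f,w^{\otimes n}\rangle. \tag{1}
$$

The Mecke formula states that $\mathbb E\sum_{z\in N}h(z,N)=\int\mathbb E\,h(z,N\cup\{z\})\,d\sigma(z)$ for $h\ge0$. The Poincaré inequality states that $\operatorname{Var}F(N)\le\int\mathbb E\,(F(N\cup\{z\})-F(N))^2d\sigma(z)$ for square-integrable $F$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Model: Hawkes Processes with Drifting Lags

The causes $N_1$ and $N_2$ are independent Poisson processes on $\mathbb R$, with rates $1$ and $\nu\in(0,2]$. The outcome $N_0$ has intensity

$$
\lambda_0(t)=1+\sum_{u=1}^2a_u\sum_{s\in N_u}e^{-(t-s-\delta_u(s))}\,\mathbf 1\{t>s+\delta_u(s)\},\qquad a_1,a_2\in[0,1]. \tag{2}
$$

The lags $\delta_u:\mathbb R\to[0,D]$ are deterministic and $v$-Lipschitz, where $0<v\le1/2$. We write $D=\infty$ when they are finite and nonnegative but need not be bounded. With constant lags, (2) is a case of the model in [1].

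We observe all of $N_1$, and we observe $N_0$ on $[0,T]$. We do not observe $N_2$. The minimax risk of detecting the edge $1\to0$ is

$$
\mathcal R_{a,v}(T,D)=\inf_{\text{tests}}\Big\{\sup_{a_1=0}\mathbb P(\text{reject})+\sup_{a_1\ge a}\mathbb P(\text{accept})\Big\},
$$

where both suprema also range over $\nu,a_2,\delta_1,\delta_2$. A test that ignores the data has risk $1$.

## 4 Detectability

The edge is always identifiable from the law of the data, because $a_1>0$ exactly when $N_0$ and $N_1$ are dependent. Our main result shows that a realization of the data need not reveal it.

**Theorem 1 (Undetectability).** *There are absolute constants $a_0,C>0$ such that, if $0<a\le a_0$ and $Ca^2\log^3(1/a)\le v\le 1/2$, then*

$$
\mathcal R_{a,v}(\infty,\infty)=1\qquad\text{and}\qquad\lim_{D\to\infty}\mathcal R_{a,v}(D/v,\,D)=1 .
$$

*More precisely, take $a_1=a_2=a$ and $\nu=1$. For every $\varepsilon>0$ there is a prior on nondecreasing $v$-Lipschitz lags under which the law of $(N_1,N_0|_{[0,\infty)})$ is within total variation $\varepsilon$ of a mixture of models with $a_1=0$.*

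**Proof Sketch.** We give the slope of $\delta_1$ independent fluctuations at all dyadic scales. The lag $\delta_2$ fluctuates in the opposite direction, so the outcome alone reveals nothing about $\delta_1$.

We then expand the dependence between $N_1$ and $N_0$ over $n$-tuples of onsets. Each dyadic scale of each gap in a tuple contributes to the bound, and the sum over scales diverges.

To make it converge, we add small perturbations to $\delta_2$, called *masks*. A mask makes the frequency of every $m$-point pattern in a long window slightly random. If $m$ onsets in a tuple are far from all the others, the drift smears their common position. They then affect little except such a pattern frequency, and the mask hides that effect. A counting argument shows that the $n$-th term has norm at most $(Ca^2\log^3(1/a)/v)^{n/2}$, uniformly in the record length. ∎

Theorem 1 also limits root cause analysis. Suppose there are two observed independent unit-rate Poisson candidates, and exactly one of them takes the place of $N_1$ in (2). Both mixtures are close to the same product law, so in the worst case an infinite record cannot tell which candidate is the cause.

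**Theorem 2 (Detectability).** *There are absolute constants $c,C>0$ such that, if $0<a\le1$ and $v\le ca^2$, then for $T\ge40$,*

$$
\mathcal R_{a,v}(T,D)\le(D+1)^2e^{-ca^2T}+\frac{C}{a^2T},\qquad\text{and}\qquad \mathcal R_{a,v}(\infty,\infty)=0 .
$$

**Proof Sketch.** To unit precision there are only $(D+1)^2e^{O(vT)}$ lag functions on the record. For each, we count the cause events that are followed by an empty outcome interval. The true lag gives a deficit of order $aT$. Under the null, such a deficit has probability $e^{-\Omega(a^2T)}$. ∎

## 5 Limitation

Theorem 1 uses an unobserved cause with a drifting lag. We do not settle the fully observed case with a constant baseline. The statement about infinite records uses unbounded lags. The two thresholds differ by a factor of order $\log^3(1/a)$, and we have not optimized the constants.

## 6 Conclusion

Identifiability of constant lags does not guarantee that a delayed edge can be learned when lags drift. With one unobserved independent cause, an edge of strength $a$ tolerates drift speed $a^{2+o(1)}$ and no more. Above that speed, and without a bound on the lags, more data do not reduce the minimax risk.

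## Appendix Overview

- Appendix A discusses *related work*.
- Appendix B proves *Theorem 1*.
- Appendix C proves *Theorem 2*.

## A Related Work

**Time Lags and Granger Causality.** Constant lags are treated in [1] and constant clock offsets in [11]. Minimax rates for a constant lead-lag parameter between point processes appear in [12]. Mossel and Sridhar [13] study the detection of excitation in non-stationary Hawkes processes. Variable lags in time series are fitted by dynamic time warping in [10]. *We know of no earlier result that locates a drift speed at which detection becomes impossible.*

**Hidden Paths.** The closest lower bound we know is that of [5]. It hides a planar lattice path of length $n$ when the signal is $o(1/(\log n\sqrt{\log\log n}))$. Signals much larger than $(\log n)^{-1/2}$ are detected by a linear statistic when the start is known [5], and by polynomial statistics when it is not [6].

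Our multiscale slope (3) follows the construction of Häggström and Mossel [7], which builds on [8] and is also the prior used in [5]. Our masks are designed to defeat polynomial statistics of every degree. The integration by parts in their analysis comes from the van Trees inequality [9]. *In Theorem 1 the hidden signal does not shrink as the record grows.*

**Traffic Analysis.** A relay can hide a packet flow by delaying packets and adding dummy ones [14, 15]. *There the relay reacts to the packets it sees. Our lags are fixed independently of all events.*

## B Detailed Proof of Undetectability (Theorem 1)

Assume that $a$ is small and $a^2\le v\le1/2$. Put $L=\lceil\log_2(1/a)\rceil$.

### (i) Masks

**Lemma 3.** *Let $m,d\ge1$, $0<\epsilon\le1$ and $A=(300md/\epsilon)^{2m}$, and let $R\ge A^4$ be an integer. There is a $C^m$ density $\Lambda$ on $(\mathbb R^d)^R$, supported in $[0,\epsilon]^{dR}$, with the following property. Define $G:\mathbb R^R\otimes(\mathbb R^d)^{\otimes m}\to L^2(\Lambda)$ by*

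$$
G(e_p\otimes e_{\alpha_1}\otimes\dots\otimes e_{\alpha_m})=(-1)^m\,\partial_{\theta_{p,\alpha_1}}\cdots\partial_{\theta_{p,\alpha_m}}\Lambda\,/\,\Lambda,
$$

*and let $P$ be the orthogonal projection that averages over $p$. Then $\|G\|\le A$ and $\|GP\|\le AR^{-1/4}$.*

*Proof.* Rescaling multiplies both norms by $\epsilon^{-m}$, so we take $\epsilon=1$. Let $\rho(\theta)\propto\prod_{e\le d}(\theta_e(1-\theta_e))^{12m}$ on $[0,1]^d$.

Consider formal polynomials $f$ in the quantities $1/\theta_e$ and $1/(1-\theta_e)$, with the submultiplicative norm $|f|=\sum|\text{coefficient}|\,3^{\text{degree}}$. The Beta moment formula gives $\mathbb E_\rho\theta_e^{-k}\le3^k$ for $k\le6m$. By symmetry and Hölder's inequality, $\|f\|_{L^2(\rho)}\le|f|$ when $\deg f\le3m$.

The map $\mathcal D_ef=-\partial_e(f\rho)/\rho$ raises the degree by one, and $|\mathcal D_ef|\le108m|f|$ when $\deg f\le3m$. For $\alpha\in[d]^m$ put $\mathcal D_\alpha=\mathcal D_{\alpha_1}\cdots\mathcal D_{\alpha_m}$ and $f_\alpha=\mathcal D_\alpha1$. Then $|f_\alpha|\le B:=(108m)^m$ and $\mathbb E_\rho f_\alpha=0$.

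Let $\tau=R^{-1/4}$. For $t\in[-\tau,\tau]^{d^m}$ define

$$
H=\sum_\alpha t_\alpha f_\alpha,\qquad \rho_t=\rho\,\frac{1+H+H^2}{1+\mathbb E_\rho H^2}.
$$

Here $|H|\le h:=\tau d^mB\le1$ and $1+H+H^2\ge3/4$. The function

$$
s_\alpha=\frac{(-1)^m\partial_\alpha\rho_t}{\rho_t}=\frac{f_\alpha+\mathcal D_\alpha(H+H^2)}{1+H+H^2}
$$

is centered under $\rho_t$ and has $L^2(\rho_t)$ norm at most $4B$. The difference $s_\alpha-\partial_{t_\alpha}\log\rho_t$ is the centered version of $(\mathcal D_\alpha(H+H^2)-2Hf_\alpha)/(1+H+H^2)$, so it has norm at most $5Bh$.

Draw the $t_\alpha$ independently with density $\tau^{-1}\cos^2(\pi t_\alpha/2\tau)$, whose score has norm $\pi/\tau$. Given $t$, draw $\theta_1,\dots,\theta_R$ independently from $\rho_t$. Let $\Lambda$ be the density of $\theta$.

Then $G(e_p\otimes e_\alpha)=\mathbb E[s_\alpha(\theta_p)\mid\theta]$. Given $t$, the variables $s_\alpha(\theta_p)$ with different $p$ are orthogonal. Hence $\|G\|\le4Bd^{m/2}\le A$.

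Integration by parts in $t_\alpha$ shows that $\sum_p\partial_{t_\alpha}\log\rho_t(\theta_p)$ has the same conditional mean, given $\theta$, as minus the prior score. Therefore

$$
\Big\|\sum_pG(e_p\otimes e_\alpha)\Big\|\le\pi/\tau+5Bh\sqrt R .
$$

It follows that $\|GP\|\le d^{m/2}(\pi+5B^2d^m)R^{-1/4}\le AR^{-1/4}$. ∎

We build one *layer* for each pair of integers $m\ge1$ and $g\ge24mL$. Divide $[0,\infty)$ into dyadic *blocks* of length $2^g$, grouped into dyadic *windows* of $R=2^{40mg}$ blocks. On each block, take the $d=4^g$ $L^2$-normalized indicators of dyadic intervals of length $2^{-g}$.

Independently in each window, draw the coefficients of these indicators from Lemma 3 with $\epsilon=2^{-3g/2}$. Since $A\le2^{8mg}$, the lemma applies and gives

$$
\|G\|\le2^{8mg},\qquad\|GP\|\le2^{-2mg}.
$$

The resulting step function has values in $[0,2^{-g}]$. Let $\xi$ be the sum of all the layers, taken independently. Then $0\le\xi\le4a^{24}\le v/4$.

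### (ii) The lags

Attach independent Uniform$[0,1]$ variables $X_{j,k}$ to the dyadic intervals $[k2^j,(k+1)2^j)$, for $j,k\ge0$, independently of $\xi$. Set $\psi(x)=x$ for $x\le0$. For $x>0$ set

$$
\psi'(x)=1-\sum_{j\ge0}\eta_jX_{j,\lfloor x/2^j\rfloor},\qquad\eta_j=\frac{vL}{8(j+L)^2}. \tag{3}
$$

Then $1-v/4\le\psi'\le1$. Put $r=2-v/2$.

We specify each lag through the inverse $\psi_u$ of its onset map $s\mapsto s+\delta_u(s)$, with $\psi_u(x)=x$ for $x\le0$.

- **Alternative:** $a_1=a_2=a$, $\nu=1$, $\psi_1=\psi$, and $\psi_2'=r-\psi'+\xi$.
- **Null:** $a_1=0$, $a_2=a$, $\nu=2$, $\psi_1=\psi$, and $\psi_2'=(r+\xi)/2$.

All these derivatives lie in $[1-v/2,1]$. So the lags are nonnegative, nondecreasing and $v$-Lipschitz. Under both hypotheses, given the lags, the onsets with impact $a$ form a Poisson process of rate $r+\xi$ on $[0,\infty)$.

### (iii) An expansion of the joint law

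Represent the baseline by additional onsets of rate one, each with exactly one child after an Exp(1) time. For every onset in a unit *cell* $[c,c+1)$ with $k\ge1$ children, form a *record* $(c,y,k)$, where $c+y$ is the time of the first child.

By memorylessness, the other $k-1$ children follow the first after independent Exp(1) times, independently of everything else. It therefore suffices to study the process $Z$ of records. For now we keep only the cells $9\cdot2^J\le c<2^{J'}$.

Write $\pi_k=e^{-a}a^k/k!$. A cause with onset at position $x\in[0,1)$ of its cell produces the record $z=(y,k)$ with density

$$
p(x;z)=\pi_k\,ke^{-k(y-x)}\mathbf 1\{y>x\}.
$$

Onsets of rate $r$, together with the baseline, produce records in each cell with intensity

$$
q(z)=\frac{q_k}{\pi_k}\int_0^1p(x;z)\,dx,\qquad q_1=1+r\pi_1,\quad q_k=r\pi_k\ \ (k\ge2).
$$

Define $K:L^2[0,1)\to L^2(q)$ by $Kf(z)=q(z)^{-1}\int p(x;z)f(x)\,dx$. Its adjoint is $K^*w(x)=\int p(x;z)w(z)\,dz$, where $dz$ includes summation over $k$. Let $\Pi_g$ be the projection onto step functions of mesh $2^{-g}$. In Hilbert–Schmidt norm,

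$$
\|K\|_{HS}\le2a,\qquad\|K(1-\Pi_g)\|_{HS}\le C2^{-g/4}. \tag{4}
$$

To verify (4), put $b(z)=\sup_xp(x;z)=\pi_kke^{-k(y-1)_+}$. Since $\|p(\cdot;z)\|^2\le b(z)\int p\,dx$, we have $\|K\|_{HS}^2\le\sum_k(k+1)\pi_k^2/q_k\le4a^2$.

Next, $p(\cdot;z)$ has variation at most $2b(z)$, and $q(z)\ge\int p\,dx\ge b(z)(y\wedge1)/(2k)$. Hence

$$
\frac{\|(1-\Pi_g)p(\cdot;z)\|^2}{q(z)}\le b(z)\min\Big\{1,\frac{4k2^{-g}}{y\wedge1}\Big\}\le 2b(z)\sqrt{\frac{k2^{-g}}{y\wedge1}} .
$$

Integrating over $z$ gives the second bound in (4).

Under the null, write $Z=Z^0+Z^\xi$. Here $Z^0$ is Poisson with intensity $q$ in each cell, and $Z^\xi$ comes from the onsets of rate $\xi$. Let $\mathbb Q$ be the joint law of $N_1$, $Z^0$, the layers and $Z^\xi$. Under $\mathbb Q$, the processes $N_1$ and $Z^0$ and the coefficient vectors of all windows are independent.

Let $u$ and $w$ take values in $[-1,0]$, with $u$ compactly supported, and put

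$$
\Phi=e^{-\int u}\prod_{s\in N_1}(1+u(s))\prod_{z\in Z}(1+w(z)).
$$

Apply $K^*$ cell by cell, and let $w$ vanish outside the retained cells. The Poisson generating functional and the independence of $\psi$ and $\xi$ give

$$
\mathbb E_{\rm alt}\Phi=\mathbb E_{\mathbb Q}\Phi\cdot\mathbb E\exp\int u(\psi(x))\,\psi'(x)\,K^*w(x)\,dx .
$$

We expand the exponential over tuples of cells $\mathbf c=(c_1\le\dots\le c_n)$. Let $\mathbf c!$ be the product of the factorials of the multiplicities in $\mathbf c$. For $f\in L^2(\{s_1<\dots<s_n\})$, extended symmetrically, define

$$
(U_{\mathbf c,\psi}f)(x)=\mathbf c!^{-1/2}f\big(\psi(c_1+x_1),\dots,\psi(c_n+x_n)\big)\prod_i\psi'(c_i+x_i),\qquad x\in[0,1)^n .
$$

This operator is a contraction, because $\psi'\le1$ and sorting is $\mathbf c!$-to-one on the product of the cells. With $U_{\mathbf c}=\mathbb E\,U_{\mathbf c,\psi}$, we obtain

$$
\mathbb E_{\rm alt}\Phi=\mathbb E_{\mathbb Q}\Phi\cdot\Big(1+\sum_{n\ge1}\sum_{\mathbf c}\mathbf c!^{-1/2}\Big\langle U_{\mathbf c}u^{\otimes n},\bigotimes_iK^*w_{c_i}\Big\rangle\Big). \tag{5}
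$$

We say that $F\in L^2(\mathbb Q)$ *represents* a part of the double sum if, for all $u$ and $w$, $\mathbb E_{\mathbb Q}[F\Phi]$ equals $\mathbb E_{\mathbb Q}\Phi$ times that part.

### (iv) Levels and isolated runs

Put $c_0=0$. For $0\le i<n$, *gap* $i$ lies between $c_i$ and $c_{i+1}$. Its *level* is

$$
j_i=\min\{j\ge0:\lfloor c_{i+1}/2^j\rfloor-\lfloor c_i/2^j\rfloor\le8\}.
$$

Set $j_n=\infty$ and $y_i=1+j_i/L$. The definition has the following consequences.

- Given $c_i$ and $j_i$, the cell $c_{i+1}$ lies in one of nine dyadic intervals of length $2^{j_i}$.
- If $j_i\ge1$, the level is determined by the two dyadic intervals of length $2^{j_i-1}$ containing $c_i$ and $c_{i+1}$. At least eight such intervals lie strictly between those two.
- The restriction $c_1\ge9\cdot2^J$ is equivalent to $j_0>J$.

A *run* is a set $I=\{k,\dots,l\}\subset\{1,\dots,n\}$, of size $m=l-k+1$. Its inner gaps are $k,\dots,l-1$, and its bounding gaps are $k-1$ and $l$. Let $\mathrm{in}(I)$ be the largest inner level, or $0$ if $m=1$. Let $\mathrm{out}(I)=\min(j_{k-1},j_l)$. Call $I$ *isolated* if

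$$
\mathrm{out}(I)\ge2880\,m^2(\mathrm{in}(I)+L).
$$

For an isolated run, put

$$
g_I=\lfloor\mathrm{out}(I)/(120m)\rfloor\ \ge\ 24m(\mathrm{in}(I)+L). \tag{6}
$$

Isolated runs are nested or disjoint. Let $\mathcal M$ be the set of maximal ones. Call a gap $i<n$ *external* if it is not an inner gap of any isolated run.

**Lemma 4.** *For every vector of levels, $\prod_{i\ \mathrm{external}}y_i^3\le C^n\prod_{I\in\mathcal M}2^{g_I/8}$.*

*Proof.* Rank the gaps by level, breaking ties by index. Call a run *proper* if both bounding gaps outrank all its inner gaps. Proper runs are nested or disjoint, and isolated runs are proper. If $I\subsetneq I'$ are proper, then the lower-ranked bounding gap of $I$ is an inner gap of $I'$.

For a gap $i<n$, consider the runs that extend from it to the nearest higher-ranked gap on each side. The right one always exists. Let $I_i$ be a smallest one among those that exist, and let $m_i$ be its size. The runs $I_i$ are distinct and proper, and $\mathrm{out}(I_i)=j_i$.

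If $I_{i'}\subsetneq I_i$, both runs adjacent to $i'$ exist and lie in $I_i$, so $m_{i'}\le m_i/2$. The runs with $2^k\le m_i<2^{k+1}$ are therefore disjoint, and

$$
\sum_i(1+\log_2m_i)^2\le n\sum_{k\ge0}(k+2)^22^{-k}\le Cn. \tag{7}
$$

Let $i$ be external. There are three cases.

1. If $I_i$ is isolated, it is maximal, and $y_i\le2881m_i^2(1+g_{I_i})$.
2. If $I_i$ is not isolated and $m_i=1$, then $y_i\le2881$.
3. Otherwise let $i'$ be the top-ranked inner gap of $I_i$. Then $y_i\le2881m_i^2y_{i'}$. The gap $i'$ is external, since an isolated run with inner gap $i'$ would strictly contain $I_i$ and so would have $i$ as an inner gap.

Iterate the third case. The size at least halves at each step, so

$$
y_i\le(2881m_i^2)^{1+\log_2m_i}(1+g(i)),
$$

where $g(i)=g_I$ if the iteration ends at $I\in\mathcal M$, and $g(i)=0$ otherwise.

We have $(1+g(i))^3\le Cm_i^3\,2^{g(i)/(16m_i)}$. The runs $I_i$ whose iteration ends at a given $I$ all contain $I$. They are therefore nested, and $\sum1/m_i\le2$ over them. Multiplying over external $i$ and using (7) proves the lemma. ∎

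### (v) The main estimate

**Lemma 5.** *The terms of (5) with given levels $\mathbf j=(j_0,\dots,j_{n-1})$, where $j_0>J$, are represented by some $F_{\mathbf j}$ with*

$$
\|F_{\mathbf j}\|_{L^2(\mathbb Q)}\le\big(Ca\sqrt{L/v}\big)^n\prod_{i<n}y_i^{-2}.
$$

*The constant does not depend on $J$ or $J'$.*

*Proof.* Assign to each $I\in\mathcal M$ the layer $(m,g)=(|I|,g_I)$. Its blocks have length at least $2^{\mathrm{in}(I)}$. Its windows have length $\ell\le2^{41mg}\le2^{\mathrm{out}(I)-1}$.

Suppose the cells of $I$ lie in one block. Translating them to another block of the same window preserves all levels and multiplicities. It also keeps them among the retained cells. Call such a translation a *move*, and call the block index $p\in\{1,\dots,R\}$ the *position* of $I$.

*Step 1: splitting.* Call $I$ **straddling** if its cells do not lie in one block. Otherwise split its factor in (5) using

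$$
(K^*)^{\otimes m}=\big(K^{\otimes m}-(K\Pi_g)^{\otimes m}\big)^*+(\Pi_gK^*)^{\otimes m}.
$$

Call the first part **residual**. We will represent the second part through $G=GP+G(1-P)$, which splits it into a **flat** part and a **rough** part.

Fix one of these four types for every $I\in\mathcal M$. Let $\mathcal C$ be the set of tuples with levels $\mathbf j$ in which exactly the designated runs straddle. Let $B$ be the tensor product of the following operators:

- $K$ for each index that is outside all isolated runs or in a straddling run;
- $K^{\otimes m}-(K\Pi_g)^{\otimes m}$ for each residual run;
- $\Pi_g^{\otimes m}$ for each flat or rough run.

*Step 2: representation.* In $BU_{\mathbf c}f$, the coordinates of a flat or rough run are step functions on one block. We regard them as elements of $e_p\otimes(\mathbb R^d)^{\otimes m}$ and apply the operator $GP$ or $G(1-P)$ of that window. To all remaining coordinates we apply $\mathbf c!^{-1/2}$ times the multiple integral of $Z^0$, which is a contraction by (1). Summing over $\mathbf c\in\mathcal C$ defines an operator $S$.

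The multiple integral of $N_1$ is an isometry on functions supported in $\{s_1<\dots<s_n\}$. It therefore turns the kernel of $S$ into a variable in $L^2(\mathbb Q)$ of norm $\|S\|_{HS}$. Let $F_{\mathbf j}$ be the sum of these variables over all choices of types.

For the basis step functions $e_{p,\alpha}$ of a window, integration by parts gives

$$
\mathbb E\big[G(e_p\otimes e_{\alpha_1}\otimes\dots\otimes e_{\alpha_m})\,e^{\langle\xi,K^*w\rangle}\big]=\prod_k\langle e_{p,\alpha_k},K^*w\rangle\cdot\mathbb E\,e^{\langle\xi,K^*w\rangle}.
$$

Different runs use different layers or different windows, and these are independent. Together with (1), this shows that $F_{\mathbf j}$ represents the required terms.

Now group the tuples by the windows of their flat and rough runs and by their remaining cells. Different groups give orthogonal contributions to $S$. Indeed, the windows used in any one layer are ordered like the runs. So if the window assignments differ, some window occurs in only one group, and its factor is centered. If only the remaining cells differ, the multiple integrals are orthogonal by (1). Consequently

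$$
\|S\|_{HS}^2\le\prod_{\rm flat}\|GP\|^2\prod_{\rm rough}\|G\|^2\ \sum_{\mathbf c\in\mathcal C}\|B\widetilde U_{\mathbf c}\|_{HS}^2,\qquad\widetilde U=\prod_{I\ \rm rough}(1-P_I)\,U, \tag{8}
$$

where $P_I$ averages the family $(U_{\mathbf c})$ over the moves of $I$.

*Step 3: averaging over the lag.* In each external gap with $j_i\ge1$, mark the first three of the dyadic intervals of length $2^{j_i-1}$ that lie strictly between those containing its ends. Moves do not change these marks. A marked variable $X$ changes the increment of $\psi$ across its gap by $-\omega_iX$, where

$$
\omega_i=\eta_{j_i-1}2^{j_i-1}.
$$

It changes no other increment. It also leaves $\psi'$ unchanged on the cells of $\mathbf c$ and on the windows of rough runs.

If gap $i$ bounds $I\in\mathcal M$, then $j_i\ge2880L$. Since $v\ge4^{-L}$, this gives $\omega_i\ge2^{j_i/2}\ge2^{60mg}$.

Given the pattern of ties in $\mathbf c$, the operator $U_{\mathbf c,\psi}$ depends only on the following *data*: the increments $\psi(c_{i+1})-\psi(c_i)$, and the profiles $\psi'(c_i+\cdot)$ on $[0,1)$.

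Give each rough run the variables $X_{j,k}$ of all dyadic intervals contained in its window. Give it also the nearest marked variable in each of its finite bounding gaps. Condition on all variables $X_{j,k}$ except these and the middle marked variables. The data then have the form

$$
\text{constant}+V_0+\sum_{I\ \rm rough}V_I(p_I).
$$

The summands are independent, $V_0$ comes from the middle variables, and only $V_I$ depends on the position $p_I$.

The vector $V_I(p)$ consists of the inner increments and profiles of $I$, together with a contribution to each bounding increment. The joint law of the inner increments and profiles is the same for every $p$, by the symmetry of (3) among the blocks of a window.

Each bounding contribution is a partial increment inside the window, which lies in $[0,\ell]$, minus an independent term $\omega_iX$. Deleting the partial increments changes the law by a signed measure of total mass at most $4\ell\,2^{-60mg}$, and leaves a law that does not depend on $p$. Hence the law of $V_I(p)$, minus its average over $p$, has total absolute mass at most $8\cdot2^{-19mg}$.

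Now fix the values of all the $V_I$ and average $BU_{\mathbf c,\psi}$ over $V_0$. The squared norm of this average is the expected Hilbert–Schmidt inner product of two independent copies, with maps $\psi$ and $\bar\psi$. That inner product is at most $\|B\|_{HS}^2$.

The operator $U_{\mathbf c,\psi}$ reads $f$ only at ordered tuples with $s_i\in\psi([c_i,c_i+1])$ for every $i$. So the inner product vanishes unless $|\psi(c_i)-\bar\psi(c_i)|\le1$ for every $i$. In that event the two middle variables of gap $i$ differ by at most $2/\omega_i$. This has probability at most $4/\omega_i$, independently over the gaps.

Integrating against the product of the signed measures, and then removing the conditioning, gives

$$
\|B\widetilde U_{\mathbf c}\|_{HS}^2\le\|B\|_{HS}^2\prod_{\rm rough}(8\cdot2^{-19mg})^2\prod_{i\ \mathrm{external},\ j_i\ge1}\frac4{\omega_i}. \tag{9}
$$

*Step 4: counting.* Choose $c_1,c_2,\dots$ in turn. Gap $i$ allows at most $9\cdot2^{j_i}$ choices. The first cell of a straddling run must lie within $9m2^{\mathrm{in}(I)}$ of the right end of a block. This reduces its number of choices by the factor $9m2^{\mathrm{in}(I)-g}$.

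Combine this count with (4), (8), (9) and $\|\Pi_g\|_{HS}=2^{g/2}$. Then $\|S\|_{HS}$ is at most the product of the following factors.

| Item | Factor |
|---|---|
| external gap | $C\sqrt{L/v}\;y_i$ |
| inner gap of $I\in\mathcal M$ | $(9\cdot2^{\mathrm{in}(I)})^{1/2}$ |
| index outside all isolated runs | $2a$ |
| straddling run | $(9m2^{\mathrm{in}(I)-g})^{1/2}$ |
| residual run | $Cm2^{-g/4}$ |
| flat run | $2^{mg/2}\,2^{-2mg}$ |
| rough run | $2^{mg/2}\,2^{8mg}\cdot8\cdot2^{-19mg}$ |

Sum over the four types. A run $I\in\mathcal M$, together with its inner gaps, contributes at most

$$
Cm\,(9\cdot2^{\mathrm{in}(I)})^{m/2}\,2^{-g/4}\ \le\ a^m\,4^{-m\,\mathrm{in}(I)}\,2^{-g/8}\ \le\ a^m2^{-g/8}\prod_{i\text{ inner to }I}y_i^{-2}.
$$

The first inequality holds for small $a$, because (6) gives $2^{-g/8}\le a^{3m}2^{-3m\,\mathrm{in}(I)}$. Therefore

$$
\|F_{\mathbf j}\|\le\big(Ca\sqrt{L/v}\big)^n\prod_{i<n}y_i^{-2}\cdot\prod_{i\ \rm external}y_i^3\prod_{I\in\mathcal M}2^{-g_I/8},
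$$

and Lemma 4 finishes the proof. ∎

### (vi) Completion of the proof

We have $\sum_{j\ge0}(1+j/L)^{-2}\le2L$. So the bounds of Lemma 5, summed over all $n$ and $\mathbf j$, total at most

$$
\sum_{n\ge1}\big(CaL^{3/2}/\sqrt v\big)^n .
$$

This is finite when the constant in the hypothesis of Theorem 1 is large enough. Let $\varepsilon_J$ be the sum of the bounds with $j_0>J$. Then $\varepsilon_J\to0$ as $J\to\infty$.

The functionals $\Phi$ determine finite signed measures on configurations. By (5), the alternative law of $(N_1,Z)$ therefore has density $1+\mathbb E_{\mathbb Q}[\sum_{n,\mathbf j}F_{\mathbf j}\mid N_1,Z]$ with respect to the null law. Their total variation distance is at most $\varepsilon_J$, for every $J'$. Letting $J'\to\infty$ gives the same bound for all cells $c\ge9\cdot2^J$ together.

Put $x_0=18\cdot2^J$. Under either hypothesis, the onsets before $x_0/2$ have a child after $x_0$ with probability at most $3e^{-x_0/2}$. So the two mixture laws of $(N_1,N_0|_{[x_0,\infty)})$ are within $\varepsilon_J+6e^{-x_0/2}$ in total variation.

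Translate time so that $x_0$ becomes $0$. Every test then has risk at least $1-\varepsilon_J-6e^{-x_0/2}$. Since $J$ is arbitrary, this proves the claims about infinite records.

For finite $D$, take the largest $J$ with $x_0\le D$. Before the translation, every onset up to time $x_0+D/v$ has lag at most $(v/2)(x_0+D/v)\le D$. Hold each lag constant after that point. This does not change the outcome on the observed interval, and $J\to\infty$ as $D\to\infty$. Hence $\mathcal R_{a,v}(D/v,D)\to1$. ∎

## C Detailed Proof of Detectability (Theorem 2)

A *candidate* consists of an integer $s_0\in[4-D,4]$ and an integer-valued step function $d$ on $E=[s_0,s_0+T/2]$. We require $0\le d(s_0)\le D$. The function $d$ may change only at the times $s_0+k/v$, and by at most one each time. We also require that every interval

$$
W_s=[s+d(s)-1,\ s+d(s)+3],\qquad s\in E,
$$

lies in $[0,T]$. There are at most $(D+1)^23^{vT/2}$ candidates.

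For each candidate put

$$
h(s)=\mathbf 1\{N_0(W_s)=0\},\qquad S=\sum_{s\in N_1\cap E}h(s)-\int_Eh(s)\,ds .
$$

Let $\kappa=e^{-28}/3$. The test rejects if $S\le-\kappa aT/4$ for some candidate.

**(i) Null.** If $a_1=0$, then $N_1$ is a unit-rate Poisson process given $N_0$. Thus $\mathbb E[e^{-tS}\mid N_0]\le e^{t^2T/4}$ for $t\ge0$. Each candidate therefore rejects with probability at most $e^{-\kappa^2a^2T/16}$. If $v\le\kappa^2a^2/32$, the type I error is at most $(D+1)^2e^{-\kappa^2a^2T/32}$.

**(ii) Mean under the alternative.** Write $\varphi(s)=s+\delta_1(s)$. Let $s_0$ be the least integer with $\varphi(s_0)\ge4$, and put $d(s)=\lfloor\delta_1(s_0+k/v)\rfloor$ on the $k$-th step. Then

$$
[\varphi(s),\varphi(s)+1]\subset W_s\subset[\varphi(s)-3,\varphi(s)+4].
$$

Since $1/2\le\varphi'\le3/2$ and $T\ge40$, this is a candidate.

The mean outcome rate is at most $7$, so Jensen's inequality gives $\mathbb Eh(s)\ge e^{-28}$. Adding an event of $N_1$ at $s$ multiplies the probability that $W_s$ is empty by at most $e^{-a(1-1/e)}\le1-a/3$. The Mecke formula then gives $\mathbb ES\le-\kappa aT/2$.

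**(iii) Variance under the alternative.** Apply the Poincaré inequality to the Poisson process of causes marked with their children. Count each baseline event as a single child.

The set $E_t=\{s\in E:t\in W_s\}$ has measure at most $14$, and it is empty unless $t\in[0,T]$. Adding one marked event changes $S$ by at most

$$
\mathbf 1\{\text{it is an event of }N_1\text{ in }E\}+\sum_{\text{its children }t}\big(N_1(E_t)+|E_t|\big).
$$

The number of its children in $[0,T]$ has second moment at most twice its mean. Hence $\operatorname{Var}S\le C(T+\mathbb EN_0[0,T])\le CT$. By Chebyshev's inequality, the type II error is at most $C/(a^2T)$.

**(iv) Infinite record.** Reject if the test above, run with $D=T$, rejects for some integer $T\ge T_0$. By (i), the type I error tends to zero uniformly as $T_0\to\infty$.

Steps (ii) and (iii) used the bound on the lag only through $\delta_1(s_0)\le D$. For each fixed alternative this holds for all large $T$, so the test rejects with probability one. Hence $\mathcal R_{a,v}(\infty,\infty)=0$. ∎
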